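# A Short Proof of Convergence and Asymptotic Normality for the Stein-Identity Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu (2021) introduced a stochastic Newton method that estimates the gradient and the Hessian from three noisy zeroth-order (ZO) queries per iteration. Its main result is that the iterates and the Hessian estimates converge almost surely and that the iterates are asymptotically normal. We give a short, self-contained proof of all three conclusions from one scalar recursive inequality. Normality follows from a single contraction estimate for the law of the rescaled iterate. The proof needs no martingale central limit theorem, characteristic function, linearized process, or preliminary rate bound. Several of the original hypotheses are dropped. The printed statement also needs a few repairs, and we show that each is necessary.

**Keywords:** stochastic approximation; Hessian estimation; asymptotic normality; gradient-free methods

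## 1. Introduction

Stochastic approximation (SA) is a standard tool for minimizing a function that can only be observed with noise. Let $\theta^*$ be a global minimizer of

$$f(\theta)=\mathbb E_\omega[F(\theta,\omega)],\qquad \theta\in\mathbb R^d,$$

where a ZO query at $\theta$ returns $F(\theta,\omega)$ for a fresh sample $\omega$. Write $g=\nabla f$, $H=\nabla^2f$, and $H_*=H(\theta^*)$. A second-order SA method estimates $g$ and $H$ from such queries and takes a damped Newton step. We study the method of Zhu (2021), whose estimators come from Stein's identity.

### 1.1 Why Should a Short Proof Exist?

Two features of the method do most of the work. First, the averaged Hessian estimate is bounded as soon as the iterates are bounded. The conditioning matrices are then uniformly positive definite, so $f$ is a Lyapunov function. Second, the limiting conditioner cancels $H_*$. Each step therefore shrinks the rescaled error by an almost deterministic scalar and adds a small noise. Such a step contracts the distance to a Gaussian law.

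### 1.2 Prior Work on Asymptotics of Second-Order SA

**Almost sure convergence.** Zhu (2021) defers the convergence of the iterates to Spall (2000, Thm. 1a) and inherits a coordinatewise sign condition from it. Sunehag et al. (2009) and Leluc and Portier (2020) use $f$ as a Lyapunov function, with spectral bounds on the conditioner as an assumption. Our treatment of the Hessian average is the usual martingale argument (Spall, 2000; Prashanth et al., 2015). Pachal et al. (2026) analyze projected variants with more general estimators.

**Asymptotic normality.** Zhu (2021) refers to the proof of Zhu (2020, Thm. 3). There are two standard routes to such results.

- Fabian (1968), in the argument also presented by Renlund (2011), first treats a special case. He compares characteristic functions with an auxiliary sequence, identifies the limit of that sequence, and then reduces the general case to the special one.
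- Leluc and Portier (2020), for unbiased gradients, introduce a linearized process. They compute its limiting covariance, apply the martingale central limit theorem (CLT), and bound the remainder separately.

Haque et al. (2026) obtain finite-time Wasserstein bounds under stronger noise conditions, also through an auxiliary linear process.

**Sources of our ideas.** The closest argument is Fabian's, from which we take the idea of propagating an approximation error one step at a time. Replacing an increment by a Gaussian one is due to Lindeberg (1922). Our distance is of the type introduced by Zolotarev (1976), and contraction in such distances is a known technique (Neininger and Rüschendorf, 2004). Lemma 1 is a standard variant of a lemma of Chung (1954).

### 1.3 Overview and Contribution

Sect. 2 presents the tools and the algorithm. Sect. 3 states the theorems, Sect. 4 justifies the repairs, and Sect. 5 concludes. Appendix A contains the complete proofs, which do not depend on Sect. 4. The differences from earlier treatments are as follows.

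1. We measure the distance to normality in a metric that also controls the first moment. The error in the random conditioner is then absorbed into the contraction factor, and a single inequality proves normality.
2. We bound the Hessian average before studying the iterates. This removes the sign condition, and the curvature condition weakens to uniqueness of the stationary point.
3. We need neither Lipschitz continuity of $\nabla^3f$ nor moment bounds on the loss values. Positive definiteness of $H_*$ is deduced from the hypotheses.

## 2. Motivation and Description

### 2.1 One Inequality Drives All Three Theorems

We apply the following lemma in turn to an entry of the Hessian average, to the loss, and to a distance between laws.

**Lemma 1 (Recursive Inequality).** *Suppose that real sequences satisfy $0\le b_k\le1$ and*

$$y_{k+1}\le(1-b_k)y_k+b_kr_k+e_k$$

*for all large $k$, where $\sum_ke_k$ converges and $\limsup r_k<\infty$. Then $\limsup y_k<\infty$. If also $\sum_kb_k=\infty$, then $\limsup y_k\le\limsup r_k$.*

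The series $\sum_ke_k$ is handled by a textbook fact. Let $\mathbb E_k$ denote conditional expectation given the $k$th member of a filtration $(\mathcal F_k)$.

**(M)** *If $X_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E_kX_k=0$, and $\sum_k\mathbb E_k\|X_k\|^2<\infty$ almost surely (a.s.), then $\sum_kX_k$ and $\sum_k\|X_k\|^2$ converge a.s.*

To see this, multiply $X_k$ by the indicator of $\{\sum_{j\le k}\mathbb E_j\|X_j\|^2\le n\}$. The first series becomes an $L^2$-bounded martingale, and the second has mean at most $n$. Then let $n\to\infty$.

### 2.2 Algorithmic Form

At iteration $k$, draw a vector $u_k$ and query $F_k^\pm=F(\hat\theta_k\pm c_ku_k,\omega_k^\pm)$ and $F_k=F(\hat\theta_k,\omega_k)$. Form

$$\hat g_k=\frac{F_k^+-F_k^-}{2c_k}\,u_k,\qquad \hat H_k=\frac{F_k^++F_k^--2F_k}{2c_k^2}\,(u_ku_k^T-I).$$

Let $p_k$ map matrices to symmetric positive definite matrices, and put $P_k=[p_k(\overline H_k)]^{-1}$. The updates are

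$$\hat\theta_{k+1}=\hat\theta_k-a_kP_k\hat g_k,\qquad \overline H_{k+1}=(1-w_k)\overline H_k+w_k\hat H_k.\tag{1}$$

### 2.3 Notation Conventions

**Probability.** $\mathcal F_k$ is the history before iteration $k$, so $\hat\theta_k$ and $P_k$ are $\mathcal F_k$-measurable. The query errors are $\varepsilon_k^\pm=F_k^\pm-f(\hat\theta_k\pm c_ku_k)$ and $\varepsilon_k=F_k-f(\hat\theta_k)$. We write

$$\eta_k=\varepsilon_k^+-\varepsilon_k^-,\qquad \eta_k'=\varepsilon_k^++\varepsilon_k^--2\varepsilon_k.$$

In almost sure statements, the constants in $O(\cdot)$ may depend on the sample path.

**Miscellaneous.** Vectors carry the Euclidean norm, and matrices and higher derivatives carry the operator norm. For $u\sim\mathrm N(0,I)$, put $m=\mathbb E[\nabla^3f(\theta^*)(u\otimes u\otimes u)\,u]$.

## 3. Convergence Theory

### 3.1 Model Assumptions

The numbering matches Zhu (2021).

**A.1 (Loss).** $f$ is $C^3$ and $\nabla^3f$ is bounded.

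**A.2 (Noise).** Given $(\mathcal F_k,u_k)$, both $\eta_k$ and $\eta_k'$ have mean zero and second moment at most a fixed constant.

**A.3 (Perturbation).** $u_k\sim\mathrm N(0,I)$ is independent of $\mathcal F_k$.

**A.4 (Stepsizes).** The positive numbers $a_k,c_k,w_k$ tend to zero, $\sum a_k=\infty$, $\sum a_k^2c_k^{-2}<\infty$, and $\sum w_k^2c_k^{-4}<\infty$.

**A.5 (Stability).** $\sup_k\|\hat\theta_k\|<\infty$ a.s.

**A.6 (Identifiability).** At least one of the following holds:

- (i) $g(\theta)\ne0$ for all $\theta\ne\theta^*$.
- (ii) For some $C>0$, a.s. $(\hat\theta_k-\theta^*)^TP_kg(\hat\theta_k)\ge C\|\hat\theta_k-\theta^*\|$ for all $k$.

**A.7 (Conditioner).** $c_k^2P_k\to0$ a.s., $\sup_k\mathbb E\|P_k\|^2<\infty$, and $p_k(\overline H_k)-\overline H_k\to0$ a.s.

**Comments on assumptions.** These follow from the assumptions of Zhu (2021), read as follows.

- The original A.2 conditions on $(\hat\theta_k,u_k)$. This is equivalent to ours under the independent sampling adopted there.
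- The original moment bound in A.7 is printed with $\hat H_k$. We read it with $\overline H_k$, the matrix to which the algorithm applies $p_k$.
- The original A.6 displays the inequality in (ii) but quantifies it over all $\theta$. Imposed at every $\theta$, it implies (i), even if $C$ depends on $k$ and $\theta$. Imposed along the iterates with one constant, it is (ii). We cover both readings.

### 3.2 Asymptotic Unbiasedness

**Lemma 2 (Bias and Variance).** *Under A.1–A.5, we can write*

$$\hat g_k=g(\hat\theta_k)+\beta_k+\xi_k,\qquad \xi_k=\frac{\eta_ku_k}{2c_k}+\xi_k^\circ,$$

*where $\beta_k$ is $\mathcal F_k$-measurable and $\mathbb E_k\xi_k=\mathbb E_k\xi_k^\circ=0$. Almost surely,*

$$\beta_k=O(c_k^2),\quad \mathbb E_k\|\xi_k^\circ\|^2=O(1),\quad \mathbb E_k\hat H_k=H(\hat\theta_k)+O(c_k),\quad \mathbb E_k\|\hat H_k\|^2=O(c_k^{-4}).$$

*Moreover, $c_k^{-2}\beta_k\to m/6$ whenever $\hat\theta_k\to\theta^*$.*

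### 3.3 Almost Sure Convergence

**Theorem 1 (Iterates).** *Under A.1–A.7, $\hat\theta_k\to\theta^*$ a.s.*

**Theorem 2 (Hessian Average).** *Under A.1–A.7 and $\sum w_k=\infty$, we have $\overline H_k\to H_*$ a.s. Moreover, $H_*\succ0$ and $P_k\to H_*^{-1}$ a.s.*

**Remark 1.** These conclusions give $P_kg(\hat\theta_k)\to0$. Under A.6(ii), this forces $\hat\theta_k=\theta^*$ eventually. The substantive case is therefore A.6(i).

### 3.4 Rate of Convergence

Take $a_k=a/(k+1)^\alpha$ and $c_k=c/(k+1)^\gamma$. Put $\tau=\alpha-2\gamma$, which is positive by A.4, and $\tau_+=\tau\,\mathbb I_{\{\alpha=1\}}$.

**A.8 (Limiting Noise).** For some $\sigma\ge0$, the following limits hold in probability:

$$\nu_k:=\mathbb E[\eta_k^2\mid\mathcal F_k,u_k]\to2\sigma^2,\qquad \ell_k:=\mathbb E\big[\eta_k^2\min(1,\sqrt{a_k}\,|\eta_k|)\mid\mathcal F_k,u_k\big]\to0.$$

Zhu (2021, Remark 6) asserts the first limit with $\sigma^2=\operatorname{Var}F(\theta^*,\omega)$. It holds under independent sampling if $\operatorname{Var}F(\theta,\omega)$ is continuous at $\theta^*$. The second limit is a Lindeberg condition. It holds if the $\eta_k^2$ are uniformly integrable, and in particular under the $(2+\delta)$-moment bound assumed in Zhu (2020, Thm. 3).

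**Theorem 3 (Asymptotic Normality).** *Assume A.1–A.8, $\sum w_k=\infty$, $a>\tau_+/2$, and $\alpha\le6\gamma$. Then $k^{\tau/2}(\hat\theta_k-\theta^*)$ converges in distribution to $\mathrm N(\mu,\Lambda)$, where*

$$\mu=\mathbb I_{\{\alpha=6\gamma\}}\frac{ac^2}{3\tau_+-6a}H_*^{-1}m,\qquad \Lambda=\frac{a^2\sigma^2}{2c^2(2a-\tau_+)}H_*^{-2}.$$

The choice $\alpha=1$, $\gamma=1/6$ gives the rate $k^{-1/3}$.

**Remark 2 (Repairs).** The printed theorems omit $\sum w_k=\infty$, the indicator in $\mu$, and both parts of A.8. Sect. 4 shows that each omission makes the statement false. The printed gain condition is $a>\tau_+/[2\lambda_{\min}(H_*)]$. If it holds but $a\le\tau_+/2$, then for $\sigma>0$ the formula for $\Lambda$ is undefined or negative definite. Our condition thus covers every gain for which the formula gives a nonzero covariance.

### 3.5 Comparison with Earlier Proofs

Table 1 lists the tasks in a proof of normality and how each route handles them.

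| Task | Fabian's route | Martingale CLT route | This paper |
|---|---|---|---|
| Gaussian approximation | Characteristic functions of a reduced process | CLT for a linearized process | Inequality (9) |
| Identifying the limit | Auxiliary sequence | Covariance recursion | Inequality (9) |
| Random error in the drift | Separate reduction | Separate remainder bound | Inequality (9), after a truncation |

*Table 1: Three proofs of asymptotic normality.*

The earlier theorems allow more general limiting drift matrices. For the Newton recursion (1), the limiting drift is a multiple of the identity, and our proof uses this.

## 4. Counterexamples to the Unrepaired Statements

Let $d=1$, $f(0)=f'(0)=0$, and $f''(\theta)=\frac12e^{\theta-\theta^2}$. Then $0<f''<1$, the first four derivatives are bounded, $\theta^*=0$, $H_*=1/2$, and $m=3/2$. Take $\hat\theta_0=\overline H_0=1$, $a_k=w_k=1/(k+1)$, and $c_k=(k+1)^{-1/5}$. Let $p_k$ be the projection onto $[1/4,k+1]$. Queries use independent samples, with centered errors of variance at most one.

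The original hypotheses hold, with A.6 in its pointwise reading. The gain condition is $1>3/5$. The sign and curvature conditions follow from $1/(k+1)\le P_k\le4$ and $\theta f'(\theta)>0$ for $\theta\ne0$. Since $f'$ and $f'''$ are bounded, the bounds $\beta_k=O(c_k^2)$ and $\mathbb E_k\hat g_k^2=O(c_k^{-2})$ have deterministic constants. Hence, for a constant $K$,

$$\mathbb E_k(1+\hat\theta_{k+1}^2)\le\big(1+K(k+1)^{-7/5}\big)(1+\hat\theta_k^2).$$

Dividing by the partial products of these factors gives a nonnegative supermartingale. So $\hat\theta_k$ is bounded a.s. and in $L^2$, which also gives the original moment bounds on the loss values. Finally, our proof of $\overline H_k\to H_*$ uses the last part of A.7 only to bound $p_k(\overline H_k)$ when $\overline H_k$ is bounded. That is automatic here, so $\overline H_k\to1/2$ and $p_k(\overline H_k)=\overline H_k$ eventually.

**Summable weights.** Remove the noise and use $w_k=2^{-k-3}$ instead. For some point $\zeta_k$, we have $\hat H_k=\frac12f''(\zeta_k)u_k^2(u_k^2-1)\ge-1/8$. The initial value keeps weight at least $3/4$, so $\overline H_k\ge23/32>H_*$ for all $k$. A.7 still holds, because $\overline H_k$ is bounded and exceeds $1/4$.

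**The mean.** Use additive $\mathrm N(0,1)$ noise. Since $\alpha<6\gamma$, Theorem 3 gives $\mu=0$. The formula without the indicator gives $-5/7$.

**The variance.** Let the noise be $\mathrm N(0,1)$ at $\theta=0$ and zero elsewhere. Then $\eta_k=0$ a.s., so Theorem 3 gives $\Lambda=0$, although $\operatorname{Var}F(\theta^*,\omega)=1$.

**The Lindeberg condition.** Put $\pi(\theta)=\min(1,\theta^6)$ for $\theta\ne0$, and $\pi(0)=1$. Let the noise at $\theta$ take each value $\pm\pi(\theta)^{-1/2}$ with probability $\pi(\theta)/2$, and be zero otherwise. Its variance is one everywhere. For $0<s<2/5$, the sequence $y_k=k^s\hat\theta_k$ satisfies

$$y_{k+1}=\Big(1-\frac{1-s+o(1)}k\Big)y_k+o(1/k)-(k+1)^{s-1}P_k\xi_k.$$

By Lemma 1 applied to $\pm y_k$, we have $y_k\to0$ whenever the last terms form a convergent series. For $s=1/5$ they do, by (M). Hence $\hat\theta_k=o(c_k)$ and $\mathbb P(\eta_k\ne0\mid\mathcal F_k)=O(k^{-6/5})$. By the conditional Borel–Cantelli lemma, $\xi_k=\xi_k^\circ$ eventually. Now (M), applied with $\xi_k^\circ$, gives convergence for $s=3/10=\tau/2$. Thus $k^{\tau/2}\hat\theta_k\to0$ a.s., although $\nu_k\equiv2$.

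## 5. Summary and Concluding Remarks

The convergence theory of (1) reduces to Lemma 1, applied to three quantities. For normality, the quantity is a smooth distance to the limiting Gaussian that also bounds the first moment. Two natural next steps are (i) tracking the error in (9) to obtain a rate of normal approximation, and (ii) finding conditions on $f$ and $p_k$ that imply the stability assumption A.5.

## References

- K. L. Chung (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25, 463–483.
- V. Fabian (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1327–1332.
- S. U. Haque, Z. Wang, Z. Zhang, and S. T. Maguluri (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.
- R. Leluc and F. Portier (2020). Asymptotic analysis of conditioned stochastic gradient descent. arXiv:2006.02745.
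- J. W. Lindeberg (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* 15, 211–225.
- R. Neininger and L. Rüschendorf (2004). A general limit theorem for recursive algorithms and combinatorial structures. *Ann. Appl. Probab.* 14, 378–418.
- S. Pachal, Prashanth L.A., S. Bhatnagar, and A. Achar (2026). Generalized random direction Newton algorithms for stochastic optimization. arXiv:2602.19893.
- Prashanth L.A., S. Bhatnagar, M. Fu, and S. Marcus (2015). Adaptive system optimization using random directions stochastic approximation. arXiv:1502.05577.
- H. Renlund (2011). Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.
- J. C. Spall (2000). Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Automat. Control* 45, 1839–1853.
- P. Sunehag, J. Trumpf, S. V. N. Vishwanathan, and N. Schraudolph (2009). Variable metric stochastic approximation theory. arXiv:0908.3529.
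- J. Zhu (2020). Hessian inverse approximation as covariance for random perturbation in black-box problems. arXiv:2011.13166.
- J. Zhu (2021). Hessian estimation via Stein's identity in black-box problems. arXiv:2104.01317.
- V. M. Zolotarev (1976). Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces. *Theory Probab. Appl.* 21, 721–737.

## Appendix A. Supplementary Proofs

### Proof of Lemma 1

Fix $r>\limsup r_k$. Put $t_k=\sum_{j\ge k}e_j$, which tends to zero, and $v_k=y_k+t_k-r$. For large $k$,

$$v_{k+1}\le(1-b_k)v_k+b_k(r_k+t_k-r)\le(1-b_k)v_k.$$

So $\max(v_k,0)$ is eventually nonincreasing, and it tends to zero if $\sum b_k=\infty$. ∎

### Proof of Lemma 2

By Taylor's theorem and A.1, there is a point $\zeta$ between $\theta-cu$ and $\theta+cu$ such that

$$\frac{f(\theta+cu)-f(\theta-cu)}{2c}=u^Tg(\theta)+\frac{c^2}6\nabla^3f(\zeta)(u\otimes u\otimes u).$$

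Likewise,

$$\frac{f(\theta+cu)+f(\theta-cu)-2f(\theta)}{2c^2}=\frac12u^TH(\theta)u+O(c\|u\|^3).$$

Take $(\theta,c,u)=(\hat\theta_k,c_k,u_k)$. Multiply the first identity by $u$ and the second by $uu^T-I$. This gives the noise-free parts of $\hat g_k$ and $\hat H_k$. By A.5, both have conditional second moments $O(1)$. Let $\xi_k^\circ$ be the first of them minus its conditional mean.

The stated means follow from $\mathbb E[uu^T]=I$ and $\mathbb E[(u^TAu)(uu^T-I)]=2A$ for symmetric $A$. The latter is Stein's identity for a quadratic, and follows from $\mathbb E[u_iu_ju_lu_n]=\delta_{ij}\delta_{ln}+\delta_{il}\delta_{jn}+\delta_{in}\delta_{jl}$. The limit of $c_k^{-2}\beta_k$ follows by dominated convergence in $u$.

The noise parts are $\eta_ku_k/(2c_k)$ and $\eta_k'(u_ku_k^T-I)/(2c_k^2)$. By A.2, they have conditional mean zero and conditional second moments $O(c_k^{-2})$ and $O(c_k^{-4})$. ∎

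### Proof of Theorem 1

**Step 1: the conditioner is bounded below.** Write

$$\overline H_{k+1}=(1-w_k)\overline H_k+w_k\mathbb E_k\hat H_k+w_k(\hat H_k-\mathbb E_k\hat H_k).\tag{2}$$

The last terms form an a.s. convergent series by Lemma 2, A.4, and (M). The matrices $\mathbb E_k\hat H_k$ are bounded by Lemma 2 and A.5. Lemma 1, applied to each entry of (2) and to its negative, shows that $\overline H_k$ is bounded. By A.7, so is $p_k(\overline H_k)$. Hence $P_k\succeq\lambda_0I$ for all $k$, with a path-dependent $\lambda_0>0$.

**Step 2: descent.** Let $V=f-f(\theta^*)$ under A.6(i), and $V(\theta)=\|\theta-\theta^*\|^2$ under A.6(ii). In both cases $V\ge0$ vanishes only at $\theta^*$.

The series $\sum a_k^2c_k^{-2}\|P_k\|^2$ has finite mean, so it converges a.s. By Lemma 2 and (M), the series $\sum a_k\nabla V(\hat\theta_k)^TP_k\xi_k$ and $\sum\|a_kP_k\xi_k\|^2$ converge a.s. Since $g(\hat\theta_k)+\beta_k$ is bounded, $\sum\|\hat\theta_{k+1}-\hat\theta_k\|^2$ converges too.

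Fix such a path and a closed ball containing it. On the ball, $\|\nabla^2V\|\le L$ for some $L$. Also $P_k\beta_k\to0$ by A.7. Taylor's theorem gives

$$V(\hat\theta_{k+1})\le V(\hat\theta_k)-a_k\nabla V(\hat\theta_k)^TP_kg(\hat\theta_k)+o(a_k)+e_k,\tag{3}$$

where $e_k=-a_k\nabla V(\hat\theta_k)^TP_k\xi_k+\frac L2\|\hat\theta_{k+1}-\hat\theta_k\|^2$ has a convergent sum.

For every $\rho>0$, there is $\kappa>0$ such that

$$\nabla V(\hat\theta_k)^TP_kg(\hat\theta_k)\ge\kappa\,[V(\hat\theta_k)-\rho]\quad\text{for all }k.\tag{4}$$

Under (i), the left side is at least $\lambda_0\|g(\hat\theta_k)\|^2$, and $\|g\|^2/V$ is bounded away from zero on the compact part of the ball where $V\ge\rho$. Under (ii), the left side is at least $2C\|\hat\theta_k-\theta^*\|$, and the path is bounded.

Insert (4) into (3) and apply Lemma 1 with $b_k=\kappa a_k$. This gives $\limsup V(\hat\theta_k)\le\rho$. Thus $V(\hat\theta_k)\to0$, and $\hat\theta_k\to\theta^*$ by compactness. ∎

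### Proof of Theorem 2

Now $\mathbb E_k\hat H_k\to H_*$, so Lemma 1 applied to (2) as before gives $\overline H_k\to H_*$. By A.7, $p_k(\overline H_k)\to H_*$, so $H_*\succeq0$. If $H_*$ were singular, then $\|P_k\|\to\infty$ a.s. By Fatou's lemma, this contradicts $\sup\mathbb E\|P_k\|^2<\infty$. ∎

### Proof of Theorem 3

**Step 1: rescaling.** Put

$$\lambda=1-\frac{\tau_+}{2a}\in(0,1],\qquad b_k=\lambda a_k,\qquad z_k=k^{\tau/2}(\hat\theta_k-\theta^*)-\mu.$$

We have $g(\hat\theta_k)=\widetilde H_k(\hat\theta_k-\theta^*)$, where $\widetilde H_k=\int_0^1H(\theta^*+s(\hat\theta_k-\theta^*))\,ds$. Hence (1) becomes

$$z_{k+1}+\mu=(1+1/k)^{\tau/2}(I-a_kP_k\widetilde H_k)(z_k+\mu)-a_k(k+1)^{\tau/2}P_k(\beta_k+\xi_k).$$

Theorems 1 and 2 give $P_k\widetilde H_k\to I$. Also $(1+1/k)^{\tau/2}=1+(1-\lambda)a_k+o(a_k)$ and $(k+1)^{\tau/2}c_k^2\to c^2\,\mathbb I_{\{\alpha=6\gamma\}}$. With Lemma 2, we obtain a.s.

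$$\begin{aligned}
(1+1/k)^{\tau/2}(I-a_kP_k\widetilde H_k)&=(1-b_k)I+o(b_k),\\
-a_k(k+1)^{\tau/2}P_k\beta_k&=b_k\mu+o(b_k),\\
-a_k(k+1)^{\tau/2}P_k\xi_k&=\sqrt{b_k}\,B_k(\eta_ku_k+2c_k\xi_k^\circ).
\end{aligned}$$

Here $B_k=-\frac{\sqrt{a/\lambda}}{2c}P_k$ converges to $B=-\frac{\sqrt{a/\lambda}}{2c}H_*^{-1}$, and $\sigma^2BB^T=\Lambda$. Set $q_k=(B_k-B)\eta_ku_k+2c_kB_k\xi_k^\circ$. Then

$$z_{k+1}=(1-b_k)z_k+b_k(R_kz_k+r_k)+\sqrt{b_k}\,(\eta_kBu_k+q_k),\tag{5}$$

where $R_k$ and $r_k$ are $\mathcal F_k$-measurable, $\mathbb E_kq_k=0$, and

$$\delta_k:=\|R_k\|+\|r_k\|+\mathbb E_k\|q_k\|^2\to0\quad\text{a.s.}$$

**Step 2: truncation.** Choose $1\le n_1<n_2<\cdots$ such that $b_k<1$ for $k\ge n_1$ and $\mathbb P(\sup_{k\ge n_j}\delta_k>1/j)\le2^{-j}$. Put $\bar\delta_k=1/j$ for $n_j\le k<n_{j+1}$. By the Borel–Cantelli lemma, a.s. $\delta_k\le\bar\delta_k$ for all large $k$.

Define $z_k'$ by (5), starting from $z_{n_1}'=0$, with $R_k,r_k,q_k$ set to zero on the $\mathcal F_k$-measurable event $\{\delta_k>\bar\delta_k\}$. Almost surely, for all large $k$,

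$$\|z_{k+1}-z_{k+1}'\|\le(1-b_k/2)\|z_k-z_k'\|,$$

so $z_k-z_k'\to0$. We may therefore assume in (5) that each $z_k$ is integrable and that $\delta_k\le\bar\delta_k$, where $\bar\delta_k\to0$ is deterministic.

**Step 3: contraction.** Let $G\sim\mathrm N(0,\Lambda)$. Let $\mathcal H$ consist of the $C^3$ functions $h:\mathbb R^d\to\mathbb R$ whose derivatives of orders one, two, and three have norm at most one. Put

$$\Delta_k=\sup_{h\in\mathcal H}|\mathbb Eh(z_k)-\mathbb Eh(G)|<\infty.$$

Every smooth compactly supported function is a multiple of a member of $\mathcal H$, so it suffices to prove $\Delta_k\to0$. The function $\sqrt{1+\|z\|^2}$ is also such a multiple. Hence, for a constant $K$,

$$\mathbb E\|R_kz_k+r_k\|\le\bar\delta_k(1+\mathbb E\|z_k\|)\le K\bar\delta_k(1+\Delta_k).\tag{6}$$

Fix $h\in\mathcal H$. All error terms below are deterministic and uniform in $h$. Write $x=(1-b_k)z_k$, $X=\sqrt{b_k}\,\eta_kBu_k$, and $Y=\sqrt{b_k}\,q_k$. Taylor's theorem, applied to $h(x+X)-h(x)$ and to $h(x+X+Y)-h(x+X)$, gives

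$$\Big|h(x+X+Y)-h(x)-\nabla h(x)^T(X+Y)-\tfrac12X^T\nabla^2h(x)X\Big|\le\min(\|X\|^2,\|X\|^3)+\|Y\|(\|X\|+\|Y\|).$$

The linear term has mean zero. By A.2, $\nu_k$ and $\ell_k$ are uniformly bounded, so the limits in A.8 hold in $L^2$. Conditioning on $(\mathcal F_k,u_k)$ and using the Cauchy–Schwarz inequality, we get

$$\begin{aligned}
\mathbb E\min(\|X\|^2,\|X\|^3)&\le b_k\,\mathbb E\big[\ell_k\|Bu_k\|^2(1+\|Bu_k\|)\big]=o(b_k),\\
\mathbb E\big[\|Y\|(\|X\|+\|Y\|)\big]&=O\big(b_k\bar\delta_k^{1/2}\big)=o(b_k),\\
\tfrac12\mathbb E\big[X^T\nabla^2h(x)X\big]&=\tfrac12b_k\,\mathbb E\big[\nu_k\,u_k^TB^T\nabla^2h(x)Bu_k\big]=b_k\,\mathbb E\operatorname{tr}\big(\Lambda\nabla^2h(x)\big)+o(b_k).
\end{aligned}$$

Therefore

$$\mathbb Eh(x+X+Y)=\mathbb E\big[h(x)+b_k\operatorname{tr}\big(\Lambda\nabla^2h(x)\big)\big]+o(b_k).\tag{7}$$

Now define

$$\tilde h(z)=\mathbb E\,h\Big((1-b_k)z+\sqrt{2b_k-b_k^2}\;G\Big).$$

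A second-order expansion in $G$ shows that $\mathbb E\tilde h(z_k)$ also equals the right side of (7). The derivatives of $\tilde h$ of orders one to three have norm at most $1-b_k$, so $\tilde h/(1-b_k)\in\mathcal H$. Moreover, $\mathbb E\tilde h(G)=\mathbb Eh(G)$, because $(1-b_k)^2+2b_k-b_k^2=1$. It follows that

$$|\mathbb Eh(x+X+Y)-\mathbb Eh(G)|\le|\mathbb E\tilde h(z_k)-\mathbb E\tilde h(G)|+o(b_k)\le(1-b_k)\Delta_k+o(b_k).\tag{8}$$

By (5), $z_{k+1}$ differs from $x+X+Y$ by $b_k(R_kz_k+r_k)$. Since $h$ is 1-Lipschitz, (6) and (8) give, for large $k$,

$$\Delta_{k+1}\le(1-b_k)\Delta_k+Kb_k\bar\delta_k(1+\Delta_k)+o(b_k)\le(1-b_k/2)\Delta_k+o(b_k).\tag{9}$$

Lemma 1 yields $\Delta_k\to0$. ∎
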